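# The Sample Size Required for Causal Inference with Gaussian Hidden Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

When a mediator is hidden, natural indirect effects, front-door effects and population intervention indirect effects can be identified from two proxies by means of bridge functions. We determine how many observations are needed to estimate these effects when the mediator and its proxies follow a linear Gaussian model of fixed dimension and the outcome is bounded, with an unrestricted regression function. For natural effects, the propensity score is taken to be known and bounded away from zero. Specifically, (i) for known Gaussian coefficients, we find the limiting minimax risk, including its constant. Suppose a binary treatment shifts a scalar mediator by $\Delta$ standard deviations, and the proxies have joint reliability $\lambda$ and do not affect the outcome. Then the required sample size satisfies $\log n\sim\Delta^2\operatorname{arcosh}(1/\lambda)/\{2(1-\lambda^2)^{1/2}\}$ as $\Delta\to\infty$. Nonnegative weights, including the true treatment bridge function, need $\log n\ge\{1-o(1)\}\Delta^2/(2\lambda)$. (ii) For scalar variables with unknown coefficients, when the treatment may affect one proxy and the other proxy may affect the outcome, the optimal threshold is still attained by a point estimator, to first order in $\log n$. It is not attained by any honest confidence interval, unless the effect of the treatment on the proxy is ruled out. (iii) For known coefficients, we find the exponent of the risk above the threshold, and the minimax rate for the hidden front-door formula with a normally distributed treatment.

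**Keywords:** Proximal Causal Inference; Hidden Mediator; Front-Door Model; Measurement Error; Minimax Lower Bound; Importance Weighting.

## 1 Introduction

Ghassami, Yang, Shpitser and Tchetgen Tchetgen (2025), henceforth GYST, extended proximal causal inference (Miao et al., 2018; Cui et al., 2024) to hidden mediators. They identified the mediation and front-door functionals from two proxies, and proposed estimators that weight the outcome, or its residual, by a treatment mediation bridge function.

These weights can be very variable. GYST evaluate their method in a linear Gaussian model, where the bridge function is an exponential of a proxy $Z$. If the treatment shifts the mediator by $\Delta$ standard deviations and $Z$ has reliability $\lambda_Z$, the second moment of the weights is $\exp(\Delta^2/\lambda_Z)$. With an observed mediator it is $\exp(\Delta^2)$. A strong mediator that is measured poorly therefore seems to be out of reach of any realistic sample. It is not clear how much of this cost belongs to the problem and how much to the method.

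In this paper we answer that question. We keep the Gaussian model for the mediator and the proxies, and let the outcome be any bounded variable that obeys the exclusion restrictions. Our results are the following.

(i) We find the limiting minimax risk. With $n$ observations, one can learn the outcome regression, averaged over the counterfactual distribution of the mediator, inside an explicit ellipsoid and not outside it. For a scalar mediator whose proxies have joint reliability $\lambda$ and do not affect the outcome, the threshold is
$$
\log n\sim c(\lambda)\Delta^2,\qquad c(\lambda)=\frac{\operatorname{arcosh}(1/\lambda)}{2\sqrt{1-\lambda^2}}.
$$
For weak proxies, $c(\lambda)=\frac12\log(2/\lambda)+o(1)$. The corresponding coefficient for nonnegative weights is $1/(2\lambda)$. Hence bridge weighting can be improved by a factor exponential in $\Delta^2$, and our lower bound shows exactly where the improvement ends.

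(ii) The graphs of GYST contain two optional edges, $W\to Y$ and $A\to Z$, which have no effect on their identification formulae. Both affect the required sample size. The first changes the threshold. In the scalar model that allows $W\to Y$ and has unknown coefficients, the second leaves the threshold for point estimation unchanged to first order, but raises the threshold for honest confidence intervals to that of bridge weighting.

(iii) We find the exponent of the minimax risk above the threshold. This tells us when the variance of the influence function starts to describe the difficulty of the problem. It also gives the minimax rate for a normally distributed treatment.

The lower bounds hold with the Gaussian coefficients known and with the identification assumptions of GYST satisfied, so they apply to every larger model. The upper bounds use the Gaussian assumption in an essential way.

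## 2 Hidden Mediator Models with Gaussian Proxies

### 2.1 Notations and Basic Assumptions

We observe $n$ independent copies of $(X,A,Z,W,Y)$. Here $X$ is a vector of covariates that includes a constant, $A$ is a real-valued treatment, and $Y$ is the outcome. The hidden mediator $M$ and its proxies $Z$ and $W$ may be vectors. We write $E_n$ for the empirical mean, $\varphi$ for the standard normal density in any dimension, and $\varphi_\delta=\varphi(\cdot-\delta)$.

**Assumption 1 (Gaussian mediator and proxies).**
$$
\begin{aligned}
M&=C_{XM}X+C_{AM}A+\epsilon_M,\\
W&=C_{MW}M+C_{XW}X+\epsilon_W,\\
Z&=C_{MZ}M+C_{XZ}X+C_{AZ}A+\epsilon_Z .
\end{aligned}
$$
The errors are centered Gaussian with nonsingular covariances $\Sigma_M,\Sigma_W,\Sigma_Z$, and are independent of each other and of $(X,A)$. The matrices $C_{MW}$ and $C_{MZ}$ have full column rank.

**Assumption 2 (Bounded outcome).** We have $Y\in[0,1]$, and one of the following is imposed:

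(i) $Y\perp Z\mid X,A,M,W$, so that the edge $W\to Y$ is allowed;

(ii) $Y\perp (Z,W)\mid X,A,M$, so that it is excluded.

We call the law of $(X,A,M,W,Z)$ the *design*, and the conditional law of $Y$ given these variables the *outcome law*. Assumptions 1 and 2 imply the proxy conditions of GYST (their Assumption 7). They also imply both completeness conditions, because the conditional laws of $M$ given either proxy and $(X,A)$ form a full Gaussian location family.

### 2.2 Parameters of Interest

Let $\mu(M,A,X)=E(Y\mid M,A,X)$. For a baseline treatment value $a$ and a known, bounded, nonnegative function $B=B(X,A)$ with $E(B)>0$, define
$$
\psi=E\Big\{B\int\mu(m,A,X)\,p(m\mid a,X)\,dm\Big\}.
$$
Until Section 5 the treatment is binary, $a=0$, and $B$ is one of the following.

* $B=A/p(A=1\mid X)$ gives the parameter $\psi_1$ of GYST, which determines the natural direct and indirect effects. This choice needs a known propensity score that is bounded away from zero.
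* $B=A$ gives their parameter $\psi_2$, which determines the front-door effect and the population intervention indirect effect.

Every outcome law is compatible with each of their three causal models. In the front-door model, dependence of the outcome law on $A$ is produced by a hidden confounder that determines $A$.

For a given design, the *minimax risk* is
$$
R_n=\inf_{\hat\psi}\ \sup_{\text{outcome laws}}E|\hat\psi-\psi|,
$$
where the estimator may depend on the design. The constant estimator $E(B)/2$ shows that $R_n\le E(B)/2$.

It is convenient to standardize. Under Assumption 2(i) let $L=(\Sigma_M^{-1/2}\epsilon_M,\Sigma_W^{-1/2}\epsilon_W)$, and under Assumption 2(ii) let $L=\Sigma_M^{-1/2}\epsilon_M$. In both cases $L\sim N(0,I_p)$ for some $p$, and $g(X,A,L)=E(Y\mid X,A,L)$ is an arbitrary function with values in $[0,1]$. Let $u\in\mathbb R^p$ be $\Sigma_M^{-1/2}C_{AM}$, padded with zeros in the first case. Then
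$$
\psi=E\Big\{B\int g(X,A,\ell)\varphi_\delta(\ell)\,d\ell\Big\},\qquad \delta=(a-A)u. \tag{1}
$$
For a binary treatment only $A=1$ contributes. We then treat $\delta=-u$ as a constant and put $\Delta=|\delta|$.

The quality of the proxies is described by the *reliability matrix*
$$
\Lambda=\operatorname{var}\{E(L\mid X,A,Z,W)\}.
$$
Its eigenvalues lie in $(0,1]$, since by Assumption 1 no nonzero linear form in $L$ is uncorrelated with both proxies. Put $V=\Lambda^{-1/2}E(L\mid X,A,Z,W)$. Then $V\sim N(0,I_p)$ is independent of $(X,A)$, and
$$
L=\Lambda^{1/2}V+(I-\Lambda)^{1/2}\xi,
$$
where $\xi\sim N(0,I_p)$ is independent of $(X,A,Z,W)$. With $Tf(v)=E\{f(L)\mid V=v\}$, we have
$$
E(Y\mid X,A,Z,W)=\{Tg(X,A,\cdot)\}(V). \tag{2}
$$
In asymptotic statements, $\Lambda$, $B$ and the law of $(X,A)$ are fixed, while $u$ may depend on $n$.

### 2.3 Weighting by the Treatment Bridge Function

Let
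$$
D=\Lambda^{-1/2}\delta,\qquad q(V)=\exp(D^\top V-|D|^2/2).
$$
Then $E\{q(V)\mid L\}=\varphi_\delta(L)/\varphi(L)$, and hence $\psi=E\{BYq(V)\}$.

Under Assumption 2(i), $E(D^\top V\mid L)=\delta^\top L$ does not involve $\epsilon_W$, so $D^\top V$ does not involve $W$. Thus $q(V)$ is a treatment mediation bridge function in the sense of GYST, and $E_n\{BYq(V)\}$ is their proximal inverse probability weighting (PIPW) estimator with the true bridge function. For scalar variables, $|D|^2=\Delta^2/\lambda_Z$, where $\lambda_Z=\operatorname{corr}^2(M,Z\mid X,A)$. Under Assumption 2(ii), $q(V)$ is an improved weight that pools both proxies.

The second moment of $q(V)$ is $e^{|D|^2}$. The influence functions in Theorem 3 of GYST depend on $Y$ through $BYq$. Their variance is therefore at least a constant times $e^{|D|^2}$ whenever $\operatorname{var}(Y\mid X,A,Z,W)$ is bounded away from zero. Consistency of weighting needs fewer observations than this variance suggests.

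**Proposition 1.** *Let Assumptions 1 and 2 hold, with a binary treatment.*

*(i) If $(2\log n)^{1/2}-|D|\to+\infty$, the worst-case risk of $E_n\{BYq(V)\}$ tends to zero.*

*(ii) Let $\hat\psi=\sum_iw_iY_i$, where the $w_i$ are nonnegative functions of $(X_j,A_j,Z_j,W_j)_{j\le n}$. If $(2\log n)^{1/2}-|D|\to-\infty$, the worst-case risk of $\hat\psi$ is at least $E(B)-o(1)$. Moreover, $E_n\{q(V)\}\to0$ in probability.*

**Remark 1.** Part (ii) covers truncated and normalized weights. It also shows that, below $n=e^{|D|^2/2}$, the correction $E_n\{Bq(V)(Y-\hat h)\}$ in the multiply robust estimator vanishes for every uniformly bounded $\hat h$. In that range a correct treatment bridge gives no protection against an incorrect outcome bridge $\hat h$.

## 3 The Required Sample Size

### 3.1 The Limiting Minimax Risk

For $\lambda\in(0,1)$, let $\beta=\operatorname{arcosh}(1/\lambda)$, so that $c(\lambda)=\beta/(2\tanh\beta)$, and set $c(1)=1/2$. The function $c$ is decreasing, and $1/2<c(\lambda)<1/(2\lambda)$ for $\lambda<1$. Applying $c$ to the eigenvalues of $\Lambda$, define
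$$
Q(\ell)=\ell^\top c(\Lambda)\ell .
$$
We have the following result.

**Theorem 1.** *Under Assumptions 1 and 2, with a binary treatment,*
$$
R_n=\frac{E(B)}2\,P\{Q(L+\delta)>\log n\}+O\{(\log n)^{-1/12}\}.
$$
*The remainder is uniform in $\delta$, with a constant that depends only on $\Lambda$ and $\sup B$. In particular,*

* *$R_n\to0$ if $(\log n)^{1/2}-Q(\delta)^{1/2}\to+\infty$;*
* *$R_n\to E(B)/2$ if $(\log n)^{1/2}-Q(\delta)^{1/2}\to-\infty$.*

Thus the required sample size is $e^{Q(\delta)}$. Below it, no estimator does asymptotically better than ignoring the data. The proof also covers $\Lambda=I$, which corresponds to an observed mediator and gives $e^{\Delta^2/2}$.

**Corollary 1.** *Suppose in addition that $M$, $W$ and $Z$ are scalar, and define $\lambda_W$ in the same way as $\lambda_Z$.*

*(i) Under Assumption 2(i),*
$$
Q(\delta)=\Delta^2\Big\{\frac{\lambda_W}2+(1-\lambda_W)c(\lambda)\Big\},\qquad \lambda=\frac{\lambda_Z(1-\lambda_W)}{1-\lambda_W\lambda_Z}.
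$$

*(ii) Under Assumption 2(ii), $Q(\delta)=\Delta^2c(\lambda)$, where $\frac{\lambda}{1-\lambda}=\frac{\lambda_W}{1-\lambda_W}+\frac{\lambda_Z}{1-\lambda_Z}$. With $\Phi$ the standard normal distribution function,*
$$
R_n=\frac{E(B)}2\,\Phi\Big(\Delta-\sqrt{\log n/c(\lambda)}\Big)+o(1).
$$

**Remark 2.** The lower bounds in our theorems do not come from a failure of identification. The least favorable laws can be chosen to have a binary outcome and a bounded outcome mediation bridge function; see Lemma 1(iii). Both identification theorems of GYST then apply to them.

### 3.2 The Risk Above the Threshold

For $\theta\in[0,1]$, define
$$
K_\theta(\lambda)=\frac{\sinh(\theta\beta/2)}{\lambda\sinh(\beta-\theta\beta/2)}\quad(\lambda<1),\qquad K_\theta(1)=\frac{\theta}{2-\theta}.
$$
For $\lambda<1$, the derivative in $\theta$ is $K'_\theta(\lambda)=\beta\sinh\beta/\{2\lambda\sinh^2(\beta-\theta\beta/2)\}$. For every $\lambda$, the function $K_\theta$ is increasing and convex in $\theta$, with
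$$
K_0=0,\qquad K_0'=c(\lambda),\qquad K_1=1/\lambda .
$$

**Theorem 2.** *Under Assumptions 1 and 2, with a binary treatment and $\Delta^2=O(\log n)$,*
$$
\log R_n^2=\min_{0\le\theta\le1}\big\{\delta^\top K_\theta(\Lambda)\delta-\theta\log n\big\}+O(\sqrt{\log n}).
$$

There are three regimes.

* If $\log n\le Q(\delta)$, the minimum is at $\theta=0$ and equals zero.
* If $\log n\ge\delta^\top K_1'(\Lambda)\delta$, the minimum is at $\theta=1$. Then $R_n^2=n^{o(1)}e^{|D|^2}/n$, as the influence function suggests.
* In between, the minimum is strictly smaller than both of these values.

For small $\lambda$, $K_1'(\lambda)\sim\lambda^{-1}\log(2/\lambda)$. With weak proxies, the influence function therefore gives the correct exponent only at sample sizes far beyond $e^{|D|^2}$.

## 4 Estimation

### 4.1 Signed Weights

The upper bounds are attained by estimators of the form
$$
\hat\psi_w=E_n\big[B\{\tfrac12+(Y-\tfrac12)w(V)\}\big], \tag{3}
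$$
where $w$ may be negative. We now construct $w$.

Rotate the coordinates so that $\Lambda$ is diagonal. Write $\ell=(s,x)$, where $s$ collects the coordinates with $\lambda_j=1$ and $x\in\mathbb R^{p_1}$ those with $\lambda_j<1$. For the latter, put $\beta_j=\operatorname{arcosh}(1/\lambda_j)$ and $\omega_j=(1-\lambda_j^2)^{1/2}=\tanh\beta_j$. Let $\mathfrak h_0,\mathfrak h_1,\dots$ be the orthonormal Hermite functions. For a multi-index $k$, set
$$
e_k(x)=\prod_j\omega_j^{-1/4}\mathfrak h_{k_j}(x_j/\sqrt{\omega_j}),\qquad 
\mathcal E_k=\sum_j\beta_j(k_j+\tfrac12),\qquad \mathcal E(s,k)=\tfrac12|s|^2+\mathcal E_k .
$$
If $p_1=0$, there is a single index, with $e_k=1$ and $\mathcal E_k=0$.

For $f\in L_2(\mathbb R^p)$, let $f_k(s)=\int f(s,x)e_k(x)\,dx$. With $\kappa=\det(2\pi\Lambda)^{-1/2}$, define for each level $t$
$$
f^{\le t}=\sum_k1\{\mathcal E\le t\}f_ke_k,\qquad 
w[f,t]=\kappa^{-1}\,T\Big(\sum_k1\{\mathcal E\le t\}e^{\mathcal E}f_ke_k\Big). \tag{4}
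$$

The bound in Theorem 2 is attained by $w[\varphi_\delta,\log n]$, which is an orthogonal projection of $q$ and has no tuning parameter. The bound in Theorem 1 is attained by first restricting $\varphi_\delta$ to an ellipsoid slightly smaller than $\{Q\le\log n\}$ and smoothing it.

The ellipsoid arises as follows. The squared singular values of $T$ are $\kappa e^{-\mathcal E}$, so $n$ observations resolve the components with $\mathcal E\le\log n$. These components are eigenfunctions of a harmonic oscillator with potential $Q$, and they fill the region $\{Q\le\log n\}$. Appendix A makes this precise.

### 4.2 Unknown Coefficients

In this subsection $M$, $W$ and $Z$ are scalar, the treatment is binary, and Assumptions 1 and 2(i) hold. The second moment matrix of $(X,A)$ is finite and nonsingular. We call a sequence of models *admissible* if $C_{MW},C_{MZ},\Sigma_M,\Sigma_W,\Sigma_Z$ do not depend on $n$. The remaining coefficients and the outcome law may vary arbitrarily. Procedures may use the function $B$, but none of the coefficients.

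When the edge $A\to Z$ is allowed, the law of $(X,A,Z,W)$ determines $D$ and the product $\lambda_W\lambda_Z$, but not $\lambda_Z$. Thus it determines neither the weights (4) nor the threshold $Q(\delta)$. This does not prevent consistent estimation.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is an estimator such that $\hat\psi-\psi\to0$ in probability along every admissible sequence with $Q(\delta)\le(1-\varepsilon)\log n$.*

The situation is different for inference. We call an interval *honest* at level $1-\alpha$ if its coverage is at least $1-\alpha-o(1)$ along every admissible sequence.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$.*

*(i) Consider any admissible sequence in which $|D|^2/2\ge(1+\varepsilon)\log n$ and $Y$ is an independent fair coin. Every honest interval at level $1-\alpha$ has length at least $E(B)-o(1)$, with probability at least $1-2\alpha-o(1)$.*

*(ii) There is an interval whose coverage tends to one along every admissible sequence, and whose length tends to zero in probability along those with $|D|^2/2\le(1-\varepsilon)\log n$.*

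*(iii) There is an interval whose coverage tends to one along every admissible sequence with $C_{AZ}=0$, and whose length tends to zero in probability along those that also satisfy $Q(\delta)\le(1-\varepsilon)\log n$.*

Hence, in the scalar model with both optional edges, the PIPW threshold $\log n\sim\Delta^2/(2\lambda_Z)$ is optimal for honest inference, although it is not optimal for estimation. Excluding the edge $A\to Z$ closes the gap.

## 5 Extension to Non-Binary Treatment Variables

We now let $A$ be any real random variable, fix $a$, and take $B=1$. Then $\psi$ is the parameter $\psi_3^a$ of GYST, and $\delta=(a-A)u$ is random. The design is again known.

**Theorem 5.** *Let Assumptions 1 and 2 hold.*

*(i) Uniformly over $u$, $a$ and the law of $(X,A)$,*
$$
R_n=\tfrac12P\{Q(L+\delta)>\log n\}+O\{(\log n)^{-1/12}\}.
$$

*(ii) Let the design be fixed, with $u\ne0$ and $A\sim N(\mu_A,\sigma_A^2)$, $\sigma_A>0$. Put $v(\theta)=\sigma_A^2u^\top K_\theta(\Lambda)u$ and*
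$$
\theta^*=\max\{\theta\in[0,1]:2v(\theta)\le2-\theta\}.
$$
*Then $R_n=n^{-\theta^*/2+o(1)}$.*

*(iii) In the setting of (ii), let $q$ be computed with $D=\Lambda^{-1/2}(a-A)u$. The worst-case risk of $E_n\{Yq(V)\}$ is at least $n^{-1/v(1)-o(1)}$.*

The minimax exponent equals $1/2$ exactly when $v(1)\le1/2$. For scalar variables under Assumption 2(i), let $\lambda_Z\to0$ with $\lambda_W$ and $\sigma_A|u|$ fixed. The exponent of the PIPW estimator is then $O(\lambda_Z)$. The minimax exponent is of order $1/\log(1/\lambda_Z)$, because $K_{z/\beta}(\lambda)\to(e^z-1)/2$ as $\lambda\to0$.

## 6 Numerical Values

Table 1 gives the coefficient of $\Delta^2$ in the logarithm of each quantity, for scalar variables with $\lambda_W=\lambda_Z$. With an observed mediator, the coefficient for the required sample size is $0.5$.

**Table 1.** The last column is under Assumption 2(ii), and the others are under Assumption 2(i).

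| Reliability of each proxy | Second moment of $q$ | Sample size, nonnegative weights | Sample size, optimal | Sample size, optimal without $W\to Y$ |
|---|---|---|---|---|
| 0.80 | 1.25 | 0.625 | 0.562 | 0.540 |
| 0.50 | 2 | 1 | 0.717 | 0.646 |
| 0.20 | 5 | 2.5 | 1.105 | 0.935 |
| 0.05 | 20 | 10 | 1.802 | 1.528 |

The scalar designs described in Appendix C of GYST have $\Delta^2\in[2.5,10]$ and reliabilities in $[0.2,0.5]$. At $\Delta^2=10$ and reliability $0.2$, we have $e^{|D|^2/2}\approx7\times10^{10}$, while $e^{Q(\delta)}\approx6\times10^4$. These numbers evaluate leading terms and are not finite-sample guarantees. They do not conflict with the simulations of GYST, whose outcome is linear in the mediator and can be extrapolated.

## 7 Comparison with Earlier Work

Chatterjee and Diaconis (2018) showed that importance sampling needs a sample size of about the exponential of a Kullback–Leibler divergence, and that the variance overstates this requirement. Proposition 1 applies their idea to the bridge function, and the case $\Lambda=I$ of Theorem 1 agrees with their threshold. For a hidden mediator, the divergence is $\Delta^2/2$ at the level of the mediator and $|D|^2/2$ at the level of the proxies. Theorem 1 shows that the answer lies strictly between the two, and identifies it.

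Later work on proxies of hidden variables includes partial identification with hidden mediators (Ghassami et al., 2023), hidden recanting witnesses (Wu et al., 2026), and influence functions under full-law identification (Guo et al., 2026). Wang et al. (2026) study how the error of bridge-based estimators depends on the strength of the proxies. To our knowledge, neither the threshold $Q(\delta)$ nor the risks in Theorems 1, 2 and 5 have appeared before.

Several of our tools are known.

* Pairing linear estimators with two-point lower bounds is the method of Donoho (1994).
* Bennett and Kallus (2019) and Eckles et al. (2020) choose weights that balance a latent variable. Eckles et al. also note that understating the measurement noise preserves validity, which we use in Theorem 3.
* The Hermite diagonalization of the Gaussian posterior operator in Lemma 2 was used by Polyanskiy and Wu (2021) for lower bounds in empirical Bayes.
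* Lemma 4 is a standard wave packet argument from semiclassical analysis; see Zworski (2012) for background.

Related forms of extrapolation appear in Orlitsky et al. (2016) and Batenkov et al. (2019). A gap between adaptive estimation and honest inference is familiar from Low (1997). In Theorem 4 it is caused by an unidentified reliability.

# Appendix

## A Details Regarding the Weights

Throughout, $n$ is large, and $C$ denotes positive constants that do not depend on $n$ or $\delta$. The norms $\|\cdot\|_1,\|\cdot\|_2$ and the inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure, and $\|w\|_\gamma^2=E\{w(V)^2\}$. The adjoint of $T$, as a map from $\|\cdot\|_2$ to $\|\cdot\|_\gamma$, is
$$
T^*w(\ell)=\varphi(\ell)E\{w(V)\mid L=\ell\}.
$$
In the first lemma, the functions $w$ and $G$ may depend measurably on $A$.

**Lemma 1.** *(i) If $V\sim N(0,I_p)$ is independent of $(X,A)$, and (1) and (2) hold for some $g$ with values in $[0,1]$, then*
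$$
E|\hat\psi_w-\psi|\le\tfrac12E\big(B\|\varphi_\delta-T^*w\|_1\big)+Cn^{-1/2}\big(1+E\|w\|_\gamma^2\big)^{1/2}.
$$

*(ii) Let $|G|\le1$. Let $P_\pm$ be the observed laws when $Y$ is Bernoulli with mean $\{1\pm G(L)\}/2$, and let $P_0$ correspond to $G=0$. Then*
$$
\psi_\pm=\tfrac12E(B)\pm\tfrac12E\big(B\langle G,\varphi_\delta\rangle\big),\qquad 
\mathrm{TV}(P_\pm^n,P_0^n)\le\big(\tfrac n2E\|TG\|_\gamma^2\big)^{1/2},
$$
*and*
$$
R_n\ge\tfrac12\big|E\big(B\langle G,\varphi_\delta\rangle\big)\big|\,\big\{1-(2nE\|TG\|_\gamma^2)^{1/2}\big\}.
$$

*(iii) One can change $G$, with arbitrarily small changes in the expectations in (ii), so that under each of $P_\pm$ there is a bounded $h$ with $E\{Y-h(W,A,X)\mid Z,A,X\}=0$.*

*Proof.* (i) By (2),
$$
E\{(Y-\tfrac12)w(V)\mid X,A\}=\int(g-\tfrac12)T^*w .
$$
Compare this with (1) and use $|g-\frac12|\le\frac12$ to bound the bias. Each summand in (3) is at most $B(1+|w|)/2$ in absolute value, which bounds the variance.

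(ii) The values $\psi_\pm$ follow from (1). By (2), the $\chi^2$ divergence of $P_\pm$ from $P_0$ is $E\|TG\|_\gamma^2$. It dominates the Kullback–Leibler divergence, so Pinsker's inequality gives the total variation bound. For any estimator, the two risks under $P_\pm$ sum to at least $|\psi_+-\psi_-|\{1-\mathrm{TV}(P_+^n,P_-^n)\}$.

(iii) Approximate $G$ by trigonometric polynomials in $(A,\ell)$ that are bounded by one, in $L_2$ of the sum of the laws of $(A,L)$ and $(A,L+\delta)$. To do so, take a continuous approximation with compact support, extend it with a long period, and take Fejér means. Both expectations in (ii) converge.

For such a $G$, $\mu(M,A,X)$ is a finite linear combination of terms $e^{it_0A+it^\top\epsilon_M}$. Choose $t'$ with $C_{MW}^\top t'=t$, and let $\tilde W=W-E(W\mid X,A)$. Then
$$
e^{it^\top\epsilon_M}=E\big(e^{it'^\top\tilde W+t'^\top\Sigma_Wt'/2}\mid M,A,X\big).
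$$
Taking real parts gives a bounded $h$ with $E(Y-h\mid M,A,X)=0$. The claim follows because $(Y,W)\perp Z\mid M,A,X$. ∎

Let $\nu$ be the product of Lebesgue measure in $s$ and counting measure in $k$. The map $f\mapsto f_k(s)$ is an isometry of $L_2(\mathbb R^p)$ onto $L_2(\nu)$.

The Hermite functions satisfy $-\mathfrak h_k''+y^2\mathfrak h_k=(2k+1)\mathfrak h_k$. With $Q_x(x)=\sum_jc(\lambda_j)x_j^2$, it follows that
$$
He_k=\mathcal E_ke_k,\qquad H=Q_x(x)-\tfrac12\sum_j\beta_j\omega_j\partial_j^2,\qquad Q(s,x)=\tfrac12|s|^2+Q_x(x). \tag{5}
$$
The same equation gives $\|\mathfrak h_k'\|_2^2+\|y\mathfrak h_k\|_2^2=2k+1$. Also $\|\mathfrak h_k\|_\infty^2\le2\|\mathfrak h_k'\|_2$ and $\|\mathfrak h_k\|_1^2\le\pi(1+\|y\mathfrak h_k\|_2^2)$, by the Cauchy–Schwarz inequality. Together with a count of lattice points, this yields
$$
\|e_k\|_1+\|e_k\|_\infty\le C(1+\mathcal E_k)^p,\qquad \#\{k:\mathcal E_k\le t\}+\nu\{\mathcal E\le t\}\le C(1+t)^p . \tag{6}
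$$

We also use Mehler's formula. In one coordinate, for $0<z<1$ and $\zeta=(1-z)/(1+z)$, it states that
$$
\sum_kz^ke_k(x)e_k(y)=\{\pi\omega(1-z^2)\}^{-1/2}\exp\Big\{-\frac{\zeta(x+y)^2}{4\omega}-\frac{(x-y)^2}{4\zeta\omega}\Big\}. \tag{7}
$$

**Lemma 2.** *For $f\in L_2(\mathbb R^p)$,*
$$
\|Tf\|_\gamma^2=\kappa\int e^{-\mathcal E}f_k^2\,d\nu,\qquad T^*w[f,t]=f^{\le t},\qquad \|w[f,t]\|_\gamma^2=\kappa^{-1}\int_{\mathcal E\le t}e^{\mathcal E}f_k^2\,d\nu .
$$

*Proof.* All three identities follow if $T^*T$ multiplies $f_k(s)$ by $\kappa e^{-\mathcal E(s,k)}$. This operator is a tensor product over the coordinates. In a coordinate with $\lambda=1$, it is multiplication by $\varphi(s)=(2\pi)^{-1/2}e^{-s^2/2}$.

In a coordinate with $\lambda<1$, its kernel is the joint density of two copies of $L$ that are independent given $V$. Their correlation is $\lambda$, so the kernel is
$$
(2\pi\omega)^{-1}\exp\Big\{-\frac{(x+y)^2}{4(1+\lambda)}-\frac{(x-y)^2}{4(1-\lambda)}\Big\}.
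$$
Take $z=e^{-\beta}$ in (7). Then $\zeta=(1-\lambda)/\omega=\omega/(1+\lambda)$ and $1-z^2=2e^{-\beta}\omega/\lambda$. Hence the kernel equals $(2\pi\lambda)^{-1/2}\sum_ke^{-\beta(k+1/2)}e_k(x)e_k(y)$. ∎

**Lemma 3.** *Let $f=\varphi_\delta$ and $\Gamma(\theta)=\log\int e^{\theta\mathcal E}f_k^2\,d\nu$. For $\theta<2$, with $K_\theta$ given by the same formula as before,*
$$
\Gamma(\theta)=\delta^\top K_\theta(\Lambda)\delta+\Gamma_0(\theta),
$$
*where $\Gamma_0$ is smooth and does not depend on $\delta$. For $\theta\in[0,1]$, we also have $e^{\theta\mathcal E}f_k^2\le e^{\Gamma(\theta)}$ pointwise.*

*Proof.* The integral factorizes over the coordinates. For $\lambda=1$,
$$
\int e^{\theta s^2/2}\varphi(s-\delta)^2ds=\{2\pi(2-\theta)\}^{-1/2}\exp\{\theta\delta^2/(2-\theta)\}.
$$
For $\lambda<1$, integrate (7) against $\varphi_\delta(x)\varphi_\delta(y)$. Under this density, $(x+y)/\sqrt2$ and $(x-y)/\sqrt2$ are independent, with laws $N(\sqrt2\delta,1)$ and $N(0,1)$. The two Gaussian integrals give
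$$
\sum_k\langle\varphi_\delta,e_k\rangle^2z^k=\Big[\frac{\omega}{\pi\{(1+\omega)^2-(1-\omega)^2z^2\}}\Big]^{1/2}\exp\Big\{\frac{\delta^2(z-1)}{1+\omega-(1-\omega)z}\Big\}.
$$
Since $1\pm\omega=\lambda e^{\pm\beta}$, the right side is analytic for $|z|<e^{2\beta}$, and the identity extends to that disc. At $z=e^{\theta\beta}$, the exponent is $\delta^2K_\theta(\lambda)$.

For the pointwise bound, note that $e^{\theta\mathcal E}f_k^2$ is the product of a function of $k$ and a function of $s$. The first is at most its sum. The second is a multiple of a normal density with variances $1/(2-\theta)\ge1/2$, so it is at most its integral. ∎

For the next lemma, put
$$
r=\sqrt{\log n},\qquad \eta=r^{-1/3},\qquad d=r^{5/6}.
$$
Fix a smooth, even probability density $\chi$ supported in the unit ball of $\mathbb R^{p_1}$, and let $\chi_y(x)=\eta^{-p_1}\chi\{(x-y)/\eta\}$.

**Lemma 4.** *For $|y|\le3r$,*
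$$
\sum_{k:\,|\mathcal E_k-Q_x(y)|\ge d}|\langle\chi_y,e_k\rangle|\,\big(\|e_k\|_1+\|e_k\|_\infty\big)\le Cr^{-p-1}.
$$

*Proof.* In the variable $z=(x-y)/\eta$, the operator $H-Q_x(y)$ is
$$
\sum_j\big\{2c(\lambda_j)y_j\eta z_j+c(\lambda_j)\eta^2z_j^2-\tfrac12\beta_j\omega_j\eta^{-2}\partial_{z_j}^2\big\}.
$$
The coefficients of $z_j$, $z_j^2$ and $\partial_{z_j}^2$ are all $O(r^{2/3})$. Hence, for each integer $N$,
$$
\|\{H-Q_x(y)\}^N\chi_y\|_2\le C_Nr^{p/6+2N/3}.
$$
By (5) and integration by parts,
$$
|\langle\chi_y,e_k\rangle|\le C_Nr^{p/6+2N/3}|\mathcal E_k-Q_x(y)|^{-N}.
$$
The indices with $2^id\le|\mathcal E_k-Q_x(y)|<2^{i+1}d$ satisfy $1+\mathcal E_k\le C2^ir^2$. By (6), they contribute at most $C_Nr^{p/6}(2^ir^2)^{2p}(2^ir^{1/6})^{-N}$. Choose $N$ large and sum over $i\ge0$. ∎

**Lemma 5.** *Let $|\delta|^2=O(\log n)$ and $0\le t\le\log n$. Define $\rho>0$ by*
$$
\rho^2=\min_{0\le\theta\le1}\exp\{\delta^\top K_\theta(\Lambda)\delta-\theta t\}.
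$$

*(i) The weight $w=w[\varphi_\delta,t]$ satisfies $\|w\|_\gamma^2\le Ce^t\rho^2$ and $\|\varphi_\delta-T^*w\|_1\le C(\log n)^{2p}\rho$.*

*(ii) There is a function $G$ with $|G|\le1$, $\|TG\|_\gamma^2\le e^{-t}/8$ and $\langle G,\varphi_\delta\rangle\ge\rho\,e^{-C\sqrt{\log n}}$.*

*Both functions depend measurably on $(\delta,t)$.*

*Proof.* Let $f=\varphi_\delta$, and let $\theta$ minimize $\Gamma(\theta)-\theta t$ on $[0,1]$. The function $\Gamma$ is strictly convex, so $\theta$ is unique and continuous in $(\delta,t)$. This makes the constructions below measurable. By Lemma 3, $e^{\Gamma(\theta)-\theta t}$ is within a constant factor of $\rho^2$, and $\Gamma,\Gamma',\Gamma''$ are $O(\log n)$ on $[0,1]$. Also $\rho^2\ge1/n$.

(i) By Lemma 2,
$$
\|w\|_\gamma^2\le\kappa^{-1}e^{(1-\theta)t+\Gamma(\theta)}\le Ce^t\rho^2 .
$$
By Lemma 2 and (6),
$$
\|\varphi_\delta-T^*w\|_1\le C\int_{\mathcal E>t}|f_k|(1+\mathcal E)^p\,d\nu .
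$$
Split this integral at a level $t'>t$, and apply the Cauchy–Schwarz inequality and (6) to each part.

* The part with $\mathcal E\le t'$ is at most $C(1+t')^{3p/2}e^{\{\Gamma(\theta)-\theta t\}/2}$.
* The part with $\mathcal E>t'$ is at most $Ce^{\Gamma(1)/2}\{\int_{\mathcal E>t'}e^{-\mathcal E}(1+\mathcal E)^{2p}d\nu\}^{1/2}\le Ce^{\Gamma(1)/2-t'/4}$.

If $t'$ is a large multiple of $\log n$, the second part is at most $Cn^{-1/2}\le C\rho$.

(ii) Under the probability measure $e^{\theta\mathcal E-\Gamma(\theta)}f_k^2\,d\nu$, the variable $\mathcal E$ has mean $\tau=\Gamma'(\theta)$ and variance $\Gamma''(\theta)$. By Chebyshev's inequality, there is $\sigma=O(\sqrt{\log n})$ such that $\mathcal S=\{|\mathcal E-\tau|\le\sigma\}$ has probability at least $1/2$. The pointwise bound in Lemma 3 then gives $\int_{\mathcal S}e^{\theta\mathcal E/2}|f_k|\,d\nu\ge e^{\Gamma(\theta)/2}/2$. Therefore
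$$
\int_{\mathcal S}|f_k|\,d\nu\ge\tfrac12e^{\{\Gamma(\theta)-\theta\tau-\sigma\}/2}. \tag{8}
$$
For a small constant $c_0>0$, define
$$
G(s,x)=b_n\sum_k1_{\mathcal S}(s,k)\operatorname{sign}\{f_k(s)\}\,e_k(x),\qquad b_n=c_0(\log n)^{-2p}e^{-\{(t-\tau)_++\sigma\}/2}.
$$
On $\mathcal S$ we have $\mathcal E=O(\log n)$, so (6) gives $|G|\le1$. Lemma 2 and (6) give
$$
\|TG\|_\gamma^2\le\kappa b_n^2e^{-\tau+\sigma}\nu(\mathcal S)\le e^{-t}/8 .
$$
Since $\theta$ is a minimizer, $\tau>t$ implies $\theta=0$, and $\tau<t$ implies $\theta=1$. In every case $\theta\tau+(t-\tau)_+=\theta t$. By (8),
$$
\langle G,\varphi_\delta\rangle=b_n\int_{\mathcal S}|f_k|\,d\nu\ge\tfrac12c_0(\log n)^{-2p}e^{\{\Gamma(\theta)-\theta t\}/2-\sigma}\ge\rho\,e^{-C\sqrt{\log n}}. \qquad ∎
$$

## B Proofs of the Results

**Proof of Proposition 1.** (i) The case $D=0$ is trivial. Otherwise, let $\tau=\{|D|+(2\log n)^{1/2}\}/2$, and split $q$ at the level $e^{\tau^2/2}$. The lower part has second moment at most $e^{\tau^2/2}E(q)=o(n)$. The upper part has mean
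$$
\Phi\Big(-\frac{\tau^2-|D|^2}{2|D|}\Big)\le\Phi(|D|-\tau)\to0 .
$$
Since $BY$ is bounded, the claim follows.

(ii) Let $\mathcal R$ be the worst-case risk, which we may assume finite. Taking $Y\equiv1$ shows that $E(\sum_iw_i)\le E(B)+\mathcal R$. Put $\bar D=D/|D|$ and $z=\{|D|-(2\log n)^{1/2}\}/2$, so that $z\to\infty$. Now take
$$
Y=1\{\bar D^\top\Lambda^{-1/2}L>|D|-z\}.
$$
Since $\bar D^\top\Lambda^{-1/2}\delta=|D|$, equation (1) gives $\psi\to E(B)$.

The event $\mathcal A=\{\max_i\bar D^\top V_i\le(2\log n)^{1/2}\}$ has probability tending to one. The difference $\bar D^\top\Lambda^{-1/2}L-\bar D^\top V$ is centered Gaussian with bounded variance, and is independent of $(X,A,Z,W)$. On $\mathcal A$, the conditional means of all the $Y_i$ are therefore at most some $\varepsilon_n\to0$. Hence
$$
\mathcal R\ge\psi P(\mathcal A)-\varepsilon_n\{E(B)+\mathcal R\},
$$
which proves the risk bound. Finally, $E[1_{\mathcal A}E_n\{q(V)\}]\le\Phi\{(2\log n)^{1/2}-|D|\}\to0$. ∎

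**Proof of Theorem 1 and Theorem 5(i).** We show that
$$
R_n=\tfrac12E[B\,1\{Q(L+\delta)>r^2\}]+O(r^{-1/6}).
$$
This gives both statements, because $L$ is independent of $(X,A)$. All bounds below are uniform in $\delta$, so we may condition on its value.

Define the smoothing operator $Sf(s,x)=\int f(s,y)\chi_y(x)\,dy$, which is the identity if $p_1=0$. It is self-adjoint and a contraction in $L_1$, $L_2$ and $L_\infty$. Moreover, $\|S\varphi_\delta-\varphi_\delta\|_1\le C\eta$.

*Step 1: the boundary of the ellipsoid.* Suppose that $|Q(\ell)-r^2|\le2d$. Then $c(\lambda_j)\ell_j^2\ge r^2/(2p)$ for some $j$. Given the other coordinates, these two conditions confine $|\ell_j|$ to an interval of length at most $Cd/r$. Consequently
$$
P\{|Q(L+\delta)-r^2|\le2d\}\le Cr^{-1/6}. \tag{9}
$$

*Step 2: the upper bound.* Let
$$
\mathcal I=\{Q\le r^2-2d\},\qquad f=S(1_{\mathcal I}\varphi_\delta),\qquad t=r^2-d,\qquad w=w[f,t].
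$$
If $(s,y)\in\mathcal I$, then $|y|\le3r$, because $Q(\ell)\ge|\ell|^2/2$. If in addition $\mathcal E(s,k)>t$, then $\mathcal E_k-Q_x(y)=\mathcal E(s,k)-Q(s,y)>d$. Thus Lemma 4 gives
$$
\|f-f^{\le t}\|_1\le\int_{\mathcal I}\varphi_\delta(s,y)\sum_{k:\,\mathcal E(s,k)>t}|\langle\chi_y,e_k\rangle|\,\|e_k\|_1\,ds\,dy\le C/r .
$$
By Lemma 2,
$$
\|\varphi_\delta-T^*w\|_1\le P(L+\delta\notin\mathcal I)+C\eta+C/r,\qquad \|w\|_\gamma^2\le\kappa^{-1}e^t\|f\|_2^2\le Cne^{-d}.
$$
The upper bound follows from Lemma 1(i) and (9).

*Step 3: the lower bound.* Let $\mathcal J=\{Q\ge r^2+2d\}$, and split it into $\mathcal J'=\mathcal J\cap\{|\ell|\le3r\}$ and $\mathcal J''=\mathcal J\setminus\mathcal J'$. Put $F=S1_{\mathcal J'}$ and $t=r^2+d$.

If $(s,y)\in\mathcal J'$ and $\mathcal E(s,k)\le t$, then $Q_x(y)-\mathcal E_k\ge d$. Integrating the bound of Lemma 4 over $|y|\le3r$ gives $|F^{\le t}|\le C_0/r$ for a constant $C_0$. Hence
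$$
G=\frac{S1_{\mathcal J}-F^{\le t}}{1+C_0/r}=\frac{(F-F^{\le t})+S1_{\mathcal J''}}{1+C_0/r}
$$
satisfies
$$
|G|\le1,\qquad \langle G,\varphi_\delta\rangle\ge P(L+\delta\in\mathcal J)-C\eta-C/r .
$$
By Lemma 2,
$$
\|T(F-F^{\le t})\|_\gamma^2\le\kappa e^{-t}\|F\|_2^2\le Cr^pe^{-d}/n .
$$
The function $S1_{\mathcal J''}$ lies in $[0,1]$ and vanishes on $\{|\ell|\le2r\}$, so
$$
\|TS1_{\mathcal J''}\|_\gamma^2\le P(|L|>2r)\le Cn^{-3/2}.
$$
Thus $n\|TG\|_\gamma^2\le C/r$. The lower bound follows from Lemma 1(ii) and (9).

The two limits in Theorem 1 follow because $Q^{1/2}$ is a norm, so that $|Q(L+\delta)^{1/2}-Q(\delta)^{1/2}|\le Q(L)^{1/2}$. ∎

**Proof of Corollary 1.** (i) Take as coordinates of $L$ the standardized residual of $W$ given $(X,A)$ and the standardized residual of $M$ given $(W,X,A)$. The first is observed. The reliability of the second is $\operatorname{corr}^2(M,Z\mid W,X,A)$, which is the stated $\lambda$. Hence $\Lambda=\operatorname{diag}(1,\lambda)$. The squared coordinates of $\delta$ are $\Delta^2\lambda_W$ and $\Delta^2(1-\lambda_W)$.

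(ii) Here $p=1$. The signal-to-noise ratios of independent Gaussian measurements add, which gives $\Lambda=\lambda$. The probability in Theorem 1 is a sum of two normal tails, and the smaller one tends to zero. ∎

**Proof of Theorem 2.** Apply Lemma 5 with $t=\log n$. Its part (i), Lemma 1(i) and $\rho^2\ge1/n$ give $R_n\le C(\log n)^{2p}\rho$. Its part (ii) and Lemma 1(ii) give $R_n\ge\frac14E(B)\rho\,e^{-C\sqrt{\log n}}$. ∎

**Proof of Theorem 3.**

*Step 1: the model in terms of observed quantities.* Given $(X,A)$, the pair $(W,Z)$ is Gaussian. Let $\Pi$ be its matrix of regression coefficients and $\Omega$ its covariance matrix, which is fixed along an admissible sequence.

Use the coordinates of Corollary 1(i), with suitable signs, so that $\Lambda=\operatorname{diag}(1,\lambda)$ and $\lambda<1$. Then $V_1$ is the standardized residual of $W$ given $(X,A)$, and $V_2$ is the standardized residual of $Z$ given $(W,X,A)$. Put $\sigma^2=\operatorname{var}(Z\mid W,X,A)$.

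By Section 2.3, $D^\top V$ is a multiple of $Z-E(Z\mid X,A)$. Also $D_1=\delta_1=-\Pi_{WA}/\Omega_{WW}^{1/2}$. Hence
$$
D=-\frac{\Pi_{WA}}{\Omega_{WZ}}\big(\Omega_{WZ}\Omega_{WW}^{-1/2},\ \sigma\big),\qquad Q(\delta)=\mathcal Q(\lambda,D):=\tfrac12D_1^2+\lambda c(\lambda)D_2^2 . \tag{10}
$$

Let $\bar g=E(Y\mid X,A,W,Z)$. Equation (2) holds for some $g$ with values in $[0,1]$ exactly when $\bar g$ is the convolution, in the variable $z$, of a $[0,1]$-valued function with $N(0,\tau^2)$, where
$$
\tau^2=\sigma^2(1-\lambda)/\lambda .
$$
If this property holds for $\tau$, it holds for every smaller value. Furthermore, $\psi$ is the mean of $B\bar g$ when $V$ is replaced by $V+D$. This expression for $\psi$ depends on $(\Pi,\Omega)$ but not on $\lambda$.

*Step 2: the estimator.* Estimate $(\Pi,\Omega)$ by least squares on the first half of the sample. The errors are $O_p(n^{-1/2})$, with laws that do not depend on $\Pi$. Compute $\hat D$ from (10), so that $\hat D-D=O_p\{(1+|D|)n^{-1/2}\}$.

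Let $b=(1-\varepsilon)^{1/3}$. Let $\lambda^*$ be the largest element of the grid $\{1,b,b^2,\dots\}$ such that
$$
\mathcal Q(\lambda^*,\hat D)\le b\log n .
$$
Apply the estimator from Step 2 of the proof of Theorem 1 to the second half of the sample, using $(\hat\Pi,\hat\Omega,\lambda^*)$ in place of $(\Pi,\Omega,\lambda)$. If any of these quantities does not exist, return zero.

*Step 3: the error when $\lambda^*>\lambda$.* We claim that along every admissible sequence,
$$
(\hat\psi-\psi)\,1\{\lambda^*\text{ exists and }\lambda^*>\lambda\}=O_p\{(\log n)^{-1/12}\}. \tag{11}
$$
Work on the event in (11). There $\lambda^*$ belongs to a fixed finite set, and $|\hat D|$ and $|D|$ are $O_p(\sqrt{\log n})$. Outside an event of vanishing probability, $\hat\sigma^2(1-\lambda^*)/\lambda^*\le\tau^2$.

Condition on the first half of the sample. Let $\hat P$ be the law obtained from the true observed law $P$ by replacing $(\Pi,\Omega)$ with $(\hat\Pi,\hat\Omega)$, while keeping the law of $(X,A)$ and the law of $Y$ given $(X,A,W,Z)$. By Step 1, $\hat P$ satisfies (1) and (2) with reliability matrix $\operatorname{diag}(1,\lambda^*)$ and some parameter value $\tilde\psi$. Since $\mathcal Q(\lambda^*,\hat D)\le b\log n$ with $b<1$, the upper bound in Theorem 1 gives
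$$
E_{\hat P}|\hat\psi-\tilde\psi|\le C(\log n)^{-1/12}.
$$

The Kullback–Leibler divergence $\mathrm{KL}$ of the law of the second half under $P$ from its law under $\hat P$ is $O_p(1)$, because the Gaussian parameters differ by $O_p(n^{-1/2})$. For every event $\mathcal A$ determined by the second half, the data processing inequality gives
$$
P(\mathcal A)\le\frac{\mathrm{KL}+\log2}{\log\{1/\hat P(\mathcal A)\}} .
$$
With Markov's inequality, this shows that $\hat\psi-\tilde\psi=O_p\{(\log n)^{-1/12}\}$ under $P$.

Finally, $\tilde\psi$ and $\psi$ are integrals of the same bounded function $B\bar g$ against two Gaussian laws for $(W,Z)$. Their covariances differ by $O_p(n^{-1/2})$, and their means by $(|X|+\sqrt{\log n})\,O_p(n^{-1/2})$. Pinsker's inequality gives $\tilde\psi-\psi=O_p\{(\log n/n)^{1/2}\}$. This proves (11).

*Step 4: the choice of $\lambda^*$.* Let $\lambda^+$ be the smallest grid point strictly above $\lambda$. Then $\lambda^+\le\lambda/b$ and $c(\lambda^+)\le c(\lambda)$. If $Q(\delta)\le(1-\varepsilon)\log n$, it follows that
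$$
\mathcal Q(\lambda^+,D)\le Q(\delta)/b\le b^2\log n .
$$
Hence $\lambda^*\ge\lambda^+$ with probability tending to one, and (11) completes the proof. ∎

**Proof of Theorem 4.** (i) We have $2\lambda c(\lambda)=\beta/\sinh\beta\le1$, with limit one as $\lambda\to1$. Choose $\lambda'\in(0,1)$ with $2\lambda'c(\lambda')(1+\varepsilon)>1$. Then, for some $\varepsilon'>0$,
$$
\mathcal Q(\lambda',D)\ge\lambda'c(\lambda')|D|^2\ge(1+\varepsilon')\log n .
$$

We construct a second design with the same $(\Pi,\Omega)$. Let
$$
\varrho=\frac{\Omega_{WZ}^2}{\Omega_{WW}\Omega_{ZZ}},\qquad \lambda_Z'=\varrho+\lambda'(1-\varrho),\qquad \lambda_W'=\varrho/\lambda_Z' .
$$
All three lie in $(0,1)$. Set
$$
C_{MW}=1,\quad \Sigma_M=\lambda_W'\Omega_{WW},\quad C_{MZ}=\Omega_{WZ}/\Sigma_M,\quad \Sigma_W=(1-\lambda_W')\Omega_{WW},\quad \Sigma_Z=(1-\lambda_Z')\Omega_{ZZ}.
$$
Take $C_{XW}=0$, match the $W$ row of $\Pi$ by $(C_{XM},C_{AM})$, and match its $Z$ row by $(C_{XZ},C_{AZ})$. The last step uses the edge $A\to Z$. This gives an admissible sequence with the same law of $(X,A,Z,W)$ and with reliability matrix $\operatorname{diag}(1,\lambda')$.

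For this design, take $G$ from Step 3 of the proof of Theorem 1. By Lemma 1(ii), we have $\psi_+\to E(B)$, $\psi_-\to0$ and $\mathrm{TV}(P_\pm^n,P_0^n)\to0$. Here $P_0$ is the observed law in the statement of the theorem. Under $P_0$, an honest interval therefore contains both $\psi_+$ and $\psi_-$ with probability at least $1-2\alpha-o(1)$.

(ii) Use the estimator of Theorem 3. Report $\hat\psi\pm(\log n)^{-1/24}$ if $\lambda^*=1$, and $[0,\sup B]$ otherwise. Since $\lambda<1$, coverage follows from (11). Since $\mathcal Q(1,D)=|D|^2/2$, the stated condition gives $\lambda^*=1$ with probability tending to one.

(iii) If $C_{AZ}=0$ and $\Pi_{WA}\ne0$, then
$$
\lambda_Z=\frac{\Pi_{ZA}\Omega_{WZ}}{\Pi_{WA}\Omega_{ZZ}},\qquad \lambda=\frac{\lambda_Z-\varrho}{1-\varrho}.
$$
Let $\hat\lambda$ be the plug-in estimate from the first half of the sample. Report the short interval of (ii) if $\lambda^*=1$ or $\lambda^*\ge\hat\lambda+1/\log n$, and $[0,\sup B]$ otherwise.

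On the event $\{\lambda^*<1\}$ we have $|\hat D|^2>2b\log n$. Outside an event of vanishing probability, this forces $|\Pi_{WA}|\ge1$, so $\hat\lambda-\lambda=O_p(n^{-1/2})$ on that event. Thus the probability of reporting the short interval while $\lambda^*\le\lambda$ tends to zero, and coverage follows from (11).

If $Q(\delta)\le(1-\varepsilon)\log n$, then $\lambda^*\ge\lambda^+$ with probability tending to one. Since $\lambda^+-\lambda$ is a positive constant, the short interval is reported with probability tending to one. ∎

**Proof of Theorem 5(ii) and (iii).** Let $N=(A-\mu_A)/\sigma_A$, and recall that $r=\sqrt{\log n}$. Uniformly over $|N|\le\sqrt2\,r+1$ and $\theta\in[0,1]$,
$$
\delta^\top K_\theta(\Lambda)\delta=N^2v(\theta)+O(r).
$$

*Upper bound in (ii).* If $N^2\le2\log n$, use $w=w[\varphi_\delta,t]$ with $t=\log n-N^2/2$. Otherwise use $w=0$, which happens with probability at most $2/n$. In the first case, evaluating the minimum in Lemma 5 at $\theta^*$ gives
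$$
\rho^2\le n^{-\theta^*}e^{N^2\{v(\theta^*)+\theta^*/2\}+O(r)}\le n^{-\theta^*}e^{N^2+O(r)}.
$$
Since $E(e^{N^2/2};N^2\le2\log n)=O(r)$, Lemma 5(i) yields
$$
E\|\varphi_\delta-T^*w\|_1\le n^{-\theta^*/2}e^{O(r)},\qquad n^{-1}E\|w\|_\gamma^2\le n^{-\theta^*}e^{O(r)}.
$$
Now apply Lemma 1(i).

*Lower bound in (ii).* Fix $y\in[0,\sqrt2\,r]$ and let $t=\log n-y^2/2$. Use the function $G$ of Lemma 5(ii) when $N\in[y,y+1]$, and $G=0$ otherwise. This event has probability between $e^{-y^2/2-O(r)}$ and $e^{-y^2/2}$. Hence $nE\|TG\|_\gamma^2\le1/8$, and Lemma 1(ii) gives
$$
\log R_n^2\ge\min_{0\le\theta\le1}\{y^2F(\theta)-\theta\log n\}-O(r),\qquad F(\theta)=v(\theta)+\theta/2-1 .
$$
If $\theta^*=1$, take $y=0$. Otherwise $F(\theta^*)=0$, and we take $y^2=\log n/F'(\theta^*)$. This choice is allowed because $F'\ge1/2$, and the convexity of $F$ then places the minimum at $\theta^*$. In both cases the minimum equals $-\theta^*\log n$.

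*Part (iii).* Let $N'$ be the coordinate of $V$ in the direction $-\Lambda^{-1/2}u$. It is standard normal and independent of $N$, and
$$
\log q=\tfrac12\{2v(1)^{1/2}NN'-v(1)N^2\}+O(1+|N|+|N'|).
$$
The largest eigenvalue $\vartheta\in(0,1)$ of the quadratic form in braces solves $\vartheta^2=v(1)(1-\vartheta)$. Hence $1-\vartheta\le1/v(1)$.

Fix $\varepsilon\in(0,1)$, and consider the point at distance $\{2(1-\varepsilon)\log n\}^{1/2}$ from the origin along the corresponding eigenvector. With probability tending to one, some $(N_i,N_i')$ lies within distance one of this point. The largest weight then satisfies $q_i\ge n^{(1-\varepsilon)\vartheta-o(1)}$.

Let $Y$ be an independent fair coin. Changing $Y_i$ changes the estimate by $q_i/n$. Conditionally on all other data, the expected absolute error is therefore at least $q_i/(2n)$. Letting $\varepsilon\to0$ completes the proof. ∎
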